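# Context-Adaptive Stream Mining with Bounded Memory: Minimax Regret up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A stream mining system receives $D$ types of context with each of $T$ items, calls one of $K$ classifiers, and observes the reward of that classifier only. The standard way to make its regret independent of $D$ is to keep a histogram for every type. We determine how much memory is really needed. Suppose that the items are i.i.d., that $K\ge2$ is fixed, and that the expected rewards given any one type are $\alpha$-Hölder with known parameters, $0<\alpha\le1$. For learners that keep $B$ bits between items, the minimax regret against the best rule that reads a single type is**

$$T\cdot\min\left\{1,\ \Big(\frac{1+D/B}{T}\Big)^{\frac{\alpha}{2\alpha+1}}+B^{-\alpha}\right\}$$

**up to factors polylogarithmic in $DT$. In particular, the rate of a learner with unlimited memory is reached with about $D+T^{1/(2\alpha+1)}$ bits, whereas separate histograms use the product of these two terms. The upper bound allows arbitrary dependence among the types. The lower bound holds even with independent uniform contexts, one relevant type and full feedback.**

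***Index Terms*—Stream mining, context-adaptive learning, contextual bandits, memory–regret trade-offs.**

## I. Introduction

Systems that classify network traffic, sensor readings or medical signals receive far more data than they can store. Each item comes with many types of side information, called contexts, and the best classifier may depend on any of them. Partitioning the joint context space is hopeless when the number $D$ of types is large. Tekin, Canzian and van der Schaar [1] proposed to partition each type separately and to learn from the marginal accuracies. Their aim was a convergence rate that does not depend on $D$.

This approach moves the cost of dimension into memory. The optimal one-dimensional rate calls for about $N=T^{1/(2\alpha+1)}$ cells, so separate histograms hold $DN$ counters. Almost all of them describe types that will never be used. We ask what a learner can achieve when both its stream and its memory are limited.

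We answer this for every $T$, $D$, memory size $B$ and $\alpha\in(0,1]$. We assume an i.i.d. stream, a fixed number of actions, and Hölder marginal rewards with known parameters. The benchmark is the best rule that reads one type. Define the *affordable resolution*

$$N_*:=\max\Big\{1,\ \min\Big\{B,\ \Big(\frac{T}{1+D/B}\Big)^{\frac1{2\alpha+1}}\Big\}\Big\}.\tag{1}$$

Theorems 1 and 2 show that the minimax regret is $TN_*^{-\alpha}$ up to polylogarithmic factors. Thus a type needs only polylogarithmically many bits while it is being assessed, and only the winner needs a histogram. When $B<D$, the stream is in effect shortened by the factor $D/B$, and no form of compression avoids this.

The algorithm estimates the value of the best rule for a type without ever holding that rule. It follows random paths in an adaptive partition, and many types share the same exploration. The lower bound rests on a coupling. We attach to a stream of pure noise a fictitious reward function, fitted to the noise, and show that a small memory cannot tell the result from a stream generated by that function.

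Section II reviews earlier work and Section III gives the model. Section IV presents the algorithm and its analysis. Section V proves the lower bound, and Section VI concludes.

## II. Related Work

For one type of context the minimax regret is $T^{(\alpha+1)/(2\alpha+1)}$ up to logarithms [2], [3]. Learning which types are relevant is studied in [1], [4], [5], without a memory constraint. Running Exp4 [6] on all single-type histogram rules attains the one-dimensional rate up to logarithms. Its weights factor over the cells and require order $DN$ numbers.

Memory–regret trade-offs are known for finite sets of experts [7], [8] and arms [9], [10]. Memory limits in Lipschitz bandits are studied in [11]. Our outer loop rescans the candidates at increasing precision, as in [9]. The new difficulty is that each candidate is a whole nonparametric class.

Two lines of lower bounds are closest to ours. Finding one $\epsilon$-biased coordinate among $D$ requires the product of samples and memory to be about $D/\epsilon^2$; see [12]–[15] for this and related parametric problems. Testing uniformity of a single stream on $N$ symbols requires a product of at least order $N/\epsilon^2$ [16]. We need the two effects to multiply. Lemmas 6 and 7 give $DN/\epsilon^2$, up to a logarithm, for small $\epsilon$ and memory below a constant fraction of $D$.

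| | [1], [4], [5] | [12]–[15] | [16] | This work |
|---|---|---|---|---|
| Task | regret | detection, estimation | testing | regret |
| Unknown relevant coordinate | yes | yes | no | yes |
| Nonparametric signal | yes | no | yes | yes |
| Memory lower bound | no | yes | yes | yes |

TABLE I. Comparison with related work.

Several of our tools are borrowed. Giles and Goda [17] estimate an expected maximum of conditional means by multilevel Monte Carlo, given a conditional sampler. Random truncation of a telescoping sum is from [18], and estimating a sum over a tree by random paths is from [19]. Entropy can likewise be estimated in very small space [20]. The chain-rule step in Lemma 6 follows [16], [21]. Lemma 7 is a sequential form of the Hellinger argument of [22], [14].

## III. Problem Formulation

### A. Contexts, actions and rewards

There are $K\ge2$ actions, which may be local classifiers or fixed remote ones. In slot $t=1,\dots,T$ a pair $(x_t,r_t)\in[0,1]^D\times[0,1]^K$ is drawn independently from an unknown law. The learner sees $x_t$, chooses $a_t$, and observes $r_t(a_t)$. The reward can be, for example, correctness minus cost, rescaled to $[0,1]$. The *marginal reward* of action $k$ for type $d$ is

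$$\mu_k^d(u):=\mathrm E[r(k)\mid x^d=u].$$

*Definition 1:* **Marginal similarity** [1]. The marginal rewards have versions such that $|\mu_k^d(u)-\mu_k^d(u')|\le L|u-u'|^\alpha$ for all $k$, $d$ and $u,u'\in[0,1]$.

The learner knows $T$, $L>0$ and $\alpha\in(0,1]$. We assume nothing else about the law of the contexts or about $\mathrm E[r\mid x]$.

### B. Memory

A *$B$-bit learner*, $B\ge1$, carries a state $S_t\in\{0,1\}^B$ from slot $t$ to slot $t+1$. Within a slot it may use $t$, its state, the whole context vector, the observed reward, fresh randomness and any amount of computation.

### C. Classification with complete information

The value of type $d$ is $V_d:=\mathrm E[\max_k\mu_k^d(x^d)]$. Let $V^*:=\max_dV_d$ and $\Delta_d:=V^*-V_d$. For a rule $\phi$ that reads one type, let $V(\phi):=\mathrm E[r(\phi(x))]$ and $\Delta(\phi):=V^*-V(\phi)\ge0$.

If $\mathrm E[r\mid x]$ depends on one unknown type, then $V^*$ is the best value of any rule on the full context vector. This benchmark differs from that of [1], which selects a type anew in every slot.

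### D. The regret of learning

The regret is $R(T):=TV^*-\mathrm E\sum_{t\le T}r_t(a_t)$. Throughout, $T\ge2$ and $\Lambda:=\ln(2DT)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $K$, $\alpha$ and $L$.

## IV. Learning the Best Context in Bounded Memory

### A. The CRP algorithm

We call the algorithm *Context Ranking by Probes* (CRP). The numbers $c_1,\dots,c_7$ are sufficiently large constants, chosen in this order. Put

$$\delta_j:=2^{-\alpha j},\quad \omega_j:=2^j\delta_j^{-2},\quad \tau_j:=\lceil\omega_j\rceil,\quad q:=\lceil c_1\Lambda^3\rceil,\quad \Gamma:=c_6\Lambda^{5/2}.$$

To remove atoms, let $u_t^d:=(1-1/T)x_t^d+U_t/T$, where $U_t$ is a fresh uniform number in $[0,1)$. The law $H_d$ of $u_t^d$ has density at most $T$, and $|u_t^d-x_t^d|\le1/T$. Let $\nu_d$ be the average of $H_d$ and the uniform law. Each slot supplies a draw from $\nu_d$: a fair coin chooses between $u_t^d$ and a uniform number.

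For an interval $C$, define

$$v_d(C,k):=\mathrm E[\mathrm I(u^d\in C)\,r(k)],\qquad v_d^*(C):=\mathrm E[\mathrm I(u^d\in C)\max_k\mu_k^d(x^d)].$$

Both are additive in $C$. Also $v_d(C,k)\le v_d^*(C)$ and $v_d^*([0,1))=V_d$.

The module in Fig. 1 estimates $V_d$ for all types in a set $\mathcal G$. Each type watches one interval at a time. A stored single-type rule $\phi$, the *incumbent*, acts whenever no exploration takes place.

---

**Evaluate**$(\mathcal G,J,\phi)$

Initially all $d\in\mathcal G$ are unfinished. While some type is unfinished, run the following *pass*, at most $\lceil c_5\Lambda\rceil$ times. A pass involves only the unfinished types, whose number we call $m$.

Set $Z_d=F_d=0$ and run $n:=\lceil\delta_J^{-2}\rceil$ *probes*. A probe sets $C_d=[0,1)$, $A_d=\{1,\dots,K\}$ and $Y_d=0$ for all $d$, and starts at stage $0$. Stage $j$ has four steps.

1. **Cut.** Play $\phi$ for $12q2^j$ slots. Each $d$ stores the first $q$ draws from $\nu_d$ that fall in $C_d$, rounded down to multiples of $T^{-4}$. It cuts $C_d$ at their median into halves $C_d'$ and $C_d''$.

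2. **Watch.** In each of the next $\tau_j$ slots, call $d$ *awake* if $u_t^d\in C_d$. There are $w:=\lceil2m2^{-j}+c_2\Lambda\rceil$ tickets. Give one to each awake type while they last, and give the rest to $\phi$. With probability $\delta_j/2$, play a uniform action. Otherwise draw a uniform ticket. If it belongs to $d$, play a uniform action of $A_d$; if it belongs to $\phi$, play $\phi(x_t)$. Let $p_t(k)$ be the resulting probability of $k$. For each half $C$ and each $k\in A_d$, accumulate
$$\hat v_d(C,k):=\frac1{\tau_j}\sum_t\frac{\mathrm I(u_t^d\in C,\,a_t=k)\,r_t(k)}{p_t(k)},\qquad \Sigma_d:=\sum_t\mathrm I(u_t^d\in C_d)\sum_{k\in A_d}\frac1{p_t(k)}.$$

3. **Update.** Let $Y_d(C):=\max_{k\in A_d}\hat v_d(C,k)$ and $\rho_d:=c_3\Lambda(2^{-j}\delta_j+\sqrt{\Sigma_d}/\tau_j)$. Add $\omega_j\big(Y_d(C_d')+Y_d(C_d'')-Y_d\big)$ to $Z_d$. Add $(\omega_j\rho_d)^2$ to $F_d$.

4. **Descend.** If $j=J$, end the probe. Otherwise each $d$ picks a half $C$ with its own fair coin. It sets $C_d=C$ and $Y_d=Y_d(C)$, and deletes from $A_d$ every $k$ with $\hat v_d(C,k)<Y_d-2\rho_d$. Then toss one *shared coin*, with success probability $4^{-\alpha}$. On success go to stage $j+1$; otherwise end the probe.

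After the pass, every $d$ with $F_d\le c_4n\Lambda^4$ finishes with output $\hat V_d:=Z_d/n$.

Fig. 1. The evaluation module.

---

**CRP**

Let $m_0:=\lfloor B/(c_7\Lambda^4)\rfloor$ and $P_*:=\lfloor\log_2\min\{m_0,N_*\}\rfloor$. Divide the types into $\lceil D/m_0\rceil$ consecutive groups of size at most $m_0$. Start with $\bar V=0$ and a constant rule $\phi$. For $P=1,\dots,P_*$, run the following phase.

1. **Rank.** Take the full groups one at a time. For $J=1,\dots,P$, run Evaluate at depth $J$ on the surviving types of the group, and drop those with $\hat V_d<\bar V-3\Gamma\delta_J$. Remember the type with the largest depth-$P$ estimate over all groups; this is the *leader*. After the last group, replace $\bar V$ by that estimate.

2. **Train.** Divide the leader's axis into $2^P$ equal cells. For $\tau_P$ slots run one copy of UCB1 [23] per cell, replacing each reward by a random bit with that mean. At the start of a uniformly chosen one of these slots, record the action that each copy would play. This table becomes the new $\phi$.

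After the last phase, play $\phi$.

Fig. 2. The CRP algorithm. It stops at time $T$. Ties and undefined cases are resolved arbitrarily.

---

Each type in the current group stores $O(\Lambda^3)$ numbers, each polynomially bounded in $DT$. We keep them to $O(\Lambda)$ bits, so the accumulated rounding error is smaller than any prescribed power of $1/(2DT)$ and is absorbed by the constants below. The rules and the UCB1 counts take $O(2^{P_*}\Lambda)$ bits. The total is $O(m_0\Lambda^4)$, which is at most $B$ for large $c_7$.

### B. Analysis of the regret of CRP

Assume $T\ge8$ and $2^J\le T$. In the analysis we let the stream continue past $T$, but count regret only up to $T$.

Call an event *rare* if its probability is at most $(2DT)^{-c}$, where $c$ can be made as large as we wish by enlarging the constants. We use polynomially many rare events, and all variables are polynomially bounded. Hence these events contribute at most $T^{-2}$ to each expectation below.

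*Lemma 1:* **Balanced cuts.** Outside a rare event, each half produced in stage $j$ has length and $H_d$-mass at most $3\cdot2^{-j}$.

*Proof:* We show by induction that every cut gives each half a fraction between $\frac12(1-\frac1{J+2})$ and $\frac12(1+\frac1{J+2})$ of the $\nu_d$-mass.

If this holds for the earlier cuts, then $\nu_d(C_d)\ge2^{-j}/3$. So $4q$ or more draws are expected to fall in $C_d$, and it is rare that fewer than $q$ do. By Hoeffding's inequality, the mass fraction to the left of their median is within $\frac1{4(J+2)}$ of $\frac12$, except with probability $\exp(-\Omega(q/(J+2)^2))$. This is rare because $J=O(\Lambda)$. Rounding moves mass at most $T^{-3}$, which is a fraction at most $3T^{-2}\le\frac1{4(J+2)}$. This completes the induction.

Each half therefore has $\nu_d$-mass at most $3\cdot2^{-j-1}$. Length and $H_d$ are both at most $2\nu_d$. ∎

*Lemma 2:* **Estimates within an interval.** Outside a rare event, in every stage and for each half $C$,

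$$|Y_d(C)-v_d^*(C)|\le\rho_d.$$

Moreover, every action $k$ kept on descending to $C$ satisfies $v_d(C,k)\ge v_d^*(C)-4\rho_d$.

*Proof:* We use Freedman's inequality [24]. For martingale differences bounded by $a$, the probability that their sum exceeds $s$ in absolute value while their conditional variances sum to at most $v$ is at most $2\exp(-s^2/(2v+2as/3))$.

The differences

$$\mathrm I(u_t^d\in C)\,r_t(k)\Big(\frac{\mathrm I(a_t=k)}{p_t(k)}-1\Big)$$

are bounded by $2K/\delta_j$. Given the past and $(x_t,U_t,r_t)$, they have mean zero, and their variances sum to at most $\Sigma_d$. A union bound over the dyadic ranges of $\Sigma_d$ shows that their sum is $O(\sqrt{\Lambda\Sigma_d}+\Lambda/\delta_j)$ outside a rare event.

Similarly, by Lemma 1, the sum $\sum_t\mathrm I(u_t^d\in C)r_t(k)$ is within $O(\sqrt{\Lambda\tau_j2^{-j}}+\Lambda)$ of $\tau_jv_d(C,k)$. Since $\tau_j\ge2^j\delta_j^{-2}$, we obtain

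$$|\hat v_d(C,k)-v_d(C,k)|\le\rho_d/2.\tag{2}$$

Call $k$ *useful* for $C$ if it maximizes $\mu_k^d(u)$ at some $u$ within distance $1/T$ of $C$. This neighborhood has length at most $5\cdot2^{-j}$. By Definition 1 and Lemma 1, a useful action satisfies

$$v_d^*(C)-v_d(C,k)\le30L2^{-j}\delta_j\le\rho_d/2.$$

Suppose inductively that $A_d$ contains all actions useful for $C_d$. These include all actions useful for $C$. By (2), each of the latter has $\hat v_d(C,k)\ge v_d^*(C)-\rho_d$, while $Y_d(C)\le v_d^*(C)+\rho_d/2$. This proves the first claim, and shows that useful actions are kept. Finally, a kept action has $v_d(C,k)\ge Y_d(C)-\frac52\rho_d\ge v_d^*(C)-4\rho_d$. ∎

The next lemma shows that, on average, the types do not slow one another down.

*Lemma 3:* **Sharing the observations.** Condition on the history before a pass and on its shared coins, which fix its schedule. In every stage $j$ of the pass:

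(a) $\mathrm E[v(C_d)]=2^{-j}v([0,1))$ for every fixed finite signed measure $v$.

(b) It is rare that more than $w$ types are awake in a slot.

(c) $\frac1m\sum_d\mathrm E[\rho_d^2]=O(\Lambda^34^{-j}\delta_j^2)$.

*Proof:* Each half is chosen by a fresh fair coin after the cut is fixed. This gives (a).

The vector $(u_t^d)_d$ of a watch slot is independent of everything before that slot. Given this vector, each descent independently retains with probability $1/2$ every type whose interval still contains $u_t^d$. The number of awake types is therefore binomial with parameters $m$ and $2^{-j}$, however the types depend on each other. Chernoff's bound gives (b).

Suppose that at most $w$ types are awake, and let $n_k$ of them have $k\in A_d$. Then $p_t(k)\ge n_k/(2Kw)$. The slot thus adds $\sum_kn_k/p_t(k)\le2K^2w$ to $\sum_d\Sigma_d$, and it adds nothing if no type is awake. Its expected contribution is

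$$O(w\min\{1,m2^{-j}\})=O(\Lambda m2^{-j}).$$

Hence $\frac1m\sum_d\mathrm E[\Sigma_d]/\tau_j^2=O(\Lambda4^{-j}\delta_j^2)$, which gives (c). ∎

*Lemma 4:* **Accuracy of evaluation.** Outside a rare event, every $d\in\mathcal G$ finishes and $|\hat V_d-V_d|\le\Gamma\delta_J$.

*Proof:* A probe reaches stage $j$ with probability $\delta_j^2$. By Lemma 3(c),

$$\frac1m\sum_d\mathrm E[F_d]=\sum_{j\le J}n\delta_j^2\,\omega_j^2\,O(\Lambda^34^{-j}\delta_j^2)=O(n\Lambda^4).$$

For large $c_4$, Markov's inequality shows that each pass at least halves the expected number of unfinished types. So it is rare that any remain.

Fix $d$ and a probe. Let $e_j:=v_d^*(C_d)-Y_d$ at the start of stage $j$, so that $e_0=V_d$. Let $e_j'$ and $e_j''$ be the values of $v_d^*(C)-Y_d(C)$ on the two halves, and let $\xi_j\in\{0,1\}$ be the shared coin. By additivity of $v_d^*$, the stage adds $\omega_j(e_j-e_j'-e_j'')$ to $Z_d$. The whole probe therefore adds

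$$V_d+\sum_{j<J}\big[\omega_{j+1}\xi_je_{j+1}-\omega_j(e_j'+e_j'')\big]-\omega_J(e_J'+e_J''),\tag{3}$$

where terms of stages that are not reached are omitted.

Given everything before the coins of stage $j$, the bracket has mean zero. Indeed, $e_{j+1}$ is a fair choice between $e_j'$ and $e_j''$, and $\omega_{j+1}\mathrm E[\xi_j]=2\omega_j$. This does not require the estimates $Y_d(C)$ to be unbiased.

Stop the resulting martingale just before the coins of the first stage in which $\max\{|e_j'|,|e_j''|\}>\rho_d$ or $F_d>\bar F:=c_4n\Lambda^4$. Its increments have the predictable bounds $10\omega_j\rho_d$, whose squares sum to at most $100\bar F$. By the Azuma–Hoeffding inequality, its value is $O(\sqrt{\Lambda\bar F})$ outside a rare event. If $d$ finishes in this pass and Lemma 2 holds, the martingale is never stopped.

The number of probes that reach stage $J$ is binomial with mean at most $2$, so it is $O(\Lambda)$ outside a rare event. By Cauchy–Schwarz, the last terms of (3) also total $O(\sqrt{\Lambda\bar F})$ when $d$ finishes. Dividing by $n$ gives an error of $O(\Lambda^{5/2}/\sqrt n)\le\Gamma\delta_J$. ∎

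*Lemma 5:* **Regret of evaluation.** Given the history before a call of Evaluate, its expected regret is

$$O\Big(\Lambda^42^J\delta_J^{-2}\big(\Delta(\phi)+\max_{d\in\mathcal G}\Delta_d+\Gamma\delta_J\big)\Big).$$

This also holds if the horizon interrupts the call.

*Proof:* Condition as in Lemma 3. A cut slot has expected regret $\Delta(\phi)$. A watch slot of stage $0$ has expected regret at most $1=\delta_0$.

Consider a watch slot of stage $j\ge1$, and put $v_d(C,\phi):=\mathrm E[\mathrm I(u^d\in C)r(\phi(x))]$. Uniform play costs at most $\delta_j/2$, and a shortage of tickets is rare. Apart from these two effects, the expected reward given the past is

$$V(\phi)+\frac1w\sum_d\Big(\frac1{|A_d|}\sum_{k\in A_d}v_d(C_d,k)-v_d(C_d,\phi)\Big).$$

By Lemma 2, the term for $d$ is at least $v_d^*(C_d)-v_d(C_d,\phi)-4\rho_d$, with $\rho_d$ taken from the preceding stage. By Lemma 3(a),

$$\mathrm E[v_d^*(C_d)-v_d(C_d,\phi)]=2^{-j}(V_d-V(\phi))\ge-2^{-j}\Delta_d.$$

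Now use $w\ge m2^{-j}$ and Lemma 3(c). Every slot of stage $j$ has expected regret at most

$$\Delta(\phi)+\max_{d\in\mathcal G}\Delta_d+O(\Lambda^{3/2}\delta_j).\tag{4}$$

The schedule is fixed under our conditioning and (4) is nonnegative. So summing (4) over the whole pass also bounds an interrupted pass.

A pass spends $n\delta_j^2(12q2^j+\tau_j)=O(\Lambda^32^j\delta_J^{-2})$ slots in stage $j$ in expectation. Since $\alpha\le1$, we have $2^j\delta_j\le2^J\delta_J$. Summing (4) over the stages and the $O(\Lambda)$ passes proves the claim. ∎

We now combine Lemmas 4 and 5.

*Theorem 1:* For all $T$, $D$ and $B$ there is a $B$-bit learner such that, on every i.i.d. stream satisfying Definition 1,

$$R(T)=O\big(\Lambda^{11}\,TN_*^{-\alpha}\big).$$

*Proof:* If $T<8$, $N_*<2$ or $m_0<2$, the claim follows from $R(T)\le T$ and $N_*\le B$. Otherwise run CRP, and suppose that the conclusion of Lemma 4 holds in all calls.

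We claim that $|\bar V-V^*|\le\Gamma\delta_P$ after phase $P$. This is true for $P=0$. During phase $P$, the induction hypothesis gives $|\bar V-V^*|\le2\Gamma\delta_J$ for every $J\le P$. So a best type is never dropped, and the survivors of depth $J$ have $\Delta_d\le6\Gamma\delta_J$. The largest depth-$P$ estimate is then within $\Gamma\delta_P$ of $V^*$, as claimed. It also follows that the leader has $\Delta_d\le2\Gamma\delta_P$, and that all types evaluated at depth $J$ have $\Delta_d\le12\Gamma\delta_J$.

For fixed $K$, UCB1 has expected regret $O(\sqrt{s\ln2s})$ after $s$ plays; this is the usual gap-free form of [23, Theorem 1]. Summing over the cells, the rules used in Train fall short of the leader's value by

$$O\big(\sqrt{\Lambda2^P/\tau_P}+\delta_P\big)=O(\sqrt\Lambda\,\delta_P)$$

on average. Hence the new incumbent has $\mathrm E[\Delta(\phi)]=O(\Gamma\delta_P)$. Train itself costs $O(\tau_P\Gamma\delta_P)$, even if interrupted, because each rule it uses has a nonnegative gap.

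By Lemma 5, phase $P$ costs $O(\Lambda^4\Gamma\lceil D/m_0\rceil2^{P(1+\alpha)})$. Therefore

$$R(T)=O\big(\Lambda^4\Gamma\lceil D/m_0\rceil N_*^{1+\alpha}+\Gamma T\delta_{P_*}\big).$$

We have $\lceil D/m_0\rceil=O(\Lambda^4(1+D/B))$, and (1) gives $(1+D/B)N_*^{1+2\alpha}\le T$. Also $\delta_{P_*}=O(\Lambda^4N_*^{-\alpha})$, because $N_*\le B$. These three bounds give the result. ∎

The theorem extends to rules that read $s$ types, for fixed $s$, if the expected rewards given each $s$-tuple are $\alpha$-Hölder. Encode each tuple by its least preimage under a $1/s$-Hölder space-filling curve. Theorem 1 then applies with $\binom Ds$ types and exponent $\alpha/s$. We do not claim that this extension is tight.

## V. A Matching Lower Bound

### A. The hard streams

Let $\lambda:=4\ln(10^4T)$. Fix an integer $N$ and a number $\epsilon$ such that

$$0<\epsilon\le\min\{1/\lambda,\ L(2N)^{-\alpha}\},\qquad 1/(2\epsilon)\text{ is an integer}.\tag{5}$$

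Divide $[0,1]$ into $N$ equal cells. Describe a point by its cell $i$, its half $\zeta\in\{\pm1\}$ of that cell, and its relative position $u\in[0,1]$ in that half. Let $\psi(u):=\min\{2u,2-2u\}$.

For $\theta=(d,\sigma)$ with $\sigma\in\{\pm1\}^N$, let $x$ be uniform on $[0,1]^D$. Let the label $y\in\{\pm1\}$ satisfy

$$\mathrm E[y\mid x]=\epsilon\,\sigma_i\,\zeta\,\psi(u),\qquad\text{where }x^d=(i,\zeta,u).$$

One action predicts $+1$ and the others predict $-1$. The reward is $1$ for a correct prediction and $0$ otherwise, so it reveals the label. The type-$d$ marginals change by at most $\epsilon\min\{1,2Nh\}\le Lh^\alpha$ over a distance $h$, and the other marginals are constant. Thus Definition 1 holds, and $V^*=\frac12+\frac\epsilon4$.

In a given slot and state $s$, the expected regret of the learner's prediction $\hat y$ is $\frac\epsilon4\ell_\theta(s)$, where

$$\ell_\theta(s):=1-\frac1N\sum_i\sigma_i\,\beta_{d,i}(s)\in[0,2].\tag{6}$$

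Here $\beta_{d,i}(s):=2\,\mathrm E[\zeta\psi(u)\hat y\mid s,\ x^d\text{ in cell }i]$ lies in $[-1,1]$ and does not depend on $\sigma$.

We generate these streams from discrete ones. Let $X_t=(X_t^1,\dots,X_t^D)$ have independent coordinates of the form $(i,z)\in\{1,\dots,N\}\times\{\pm1\}$. Under $P_0$ all coordinates are uniform. Under $P_\theta$, coordinate $d$ instead has probabilities $(1+\epsilon\sigma_iz)/(2N)$.

Given $X_t$, draw a uniform label $y$. For each coordinate draw a uniform $u$, and set $\zeta=yz$ with probability $\psi(u)$; otherwise let $\zeta$ be a fresh uniform sign. Under $P_\theta$ this produces exactly the stream above. We may therefore regard $S_t$ as a random function of $(t,S_{t-1},X_t)$.

### B. Analysis of an arbitrary learner

Write $h^2(P,P'):=1-\sum_s\sqrt{P(s)P'(s)}$. We use the facts that $h$ is a metric and that $2h^2\le\mathrm{KL}$. Mutual information is written $I(\cdot\,;\cdot)$ and measured in nats. Averages over $\sigma$ or $\theta$ are uniform. Put

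$$b:=\Big\lfloor\frac N{4\lambda\epsilon^2}\Big\rfloor\ge\frac N{8\lambda\epsilon^2}.$$

*Lemma 6:* **One block.** Start a $B$-bit learner in any state at any time, and run it for $l\le b$ slots. Its final state $S_l$ satisfies

$$\operatorname{avg}_\theta\,h^2\big(P_\theta(S_l),P_0(S_l)\big)\le\frac{2B}D+10^{-6}\,\frac lT.$$

*Proof:* Let $X^d$ be the data of type $d$ in the block, and let $I_{d,t}:=I(X^d;S_t)$ under $P_0$. The $X^d$ are independent under $P_0$, so

$$\sum_dI_{d,t}\le B\quad\text{for every }t.\tag{7}$$

*Step 1: a fictitious parameter.* Fix $d$. For each cell $i$ define a walk $W_{i,t}$. It starts at $0$, moves by $\epsilon z$ when $X_t^d=(i,z)$, and stops on reaching $\pm\frac12$. Put

$$G_t(\sigma):=\prod_i(1+\sigma_iW_{i,t}).$$

For fixed $\sigma$, this is a positive $P_0$-martingale of mean one, even conditionally on the cell indices. Let $Q_\sigma$ have density $G_l(\sigma)$ with respect to $P_0$. Let $Q$ be the joint law obtained by drawing $\sigma$ uniformly and then running the block under $Q_\sigma$.

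Since $\operatorname{avg}_\sigma G_l(\sigma)=1$, the data and the states have exactly the law $P_0$ under $Q$. Moreover, $\sigma$ depends on them only through $X^d$. Consequently $I_Q(\sigma,X^d;S_t)=I_{d,t}$. In particular,

$$\operatorname{avg}_\sigma\mathrm{KL}\big(Q_\sigma(S_l)\,\|\,P_0(S_l)\big)=I_Q(\sigma;S_l)\le I_{d,l}.\tag{8}$$

*Step 2: the walks seldom stop.* Let $p$ be the $P_0$-probability that a given walk stops in the block. Since $\lambda\epsilon\le1$, each slot multiplies $\mathrm E_0[e^{\lambda W_{i,t}}]$ by at most $1+(\cosh\lambda\epsilon-1)/N\le e^{\lambda^2\epsilon^2/N}$. Hence

$$p\le2e^{-\lambda/2+b\lambda^2\epsilon^2/N}\le2e^{-\lambda/4}=2\cdot10^{-4}/T.$$

*Step 3: comparing $Q_\sigma$ with $P_\theta$.* The ratio $G_{t+1}/G_t$ gives the law of $X_{t+1}$ under $Q_\sigma$, conditionally on the whole past. The other coordinates are independent and uniform. The cell $i$ of coordinate $d$ is uniform, and its sign has mean $\epsilon\sigma_i\gamma_{i,t}$, where

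$$\gamma_{i,t}:=\frac{\mathrm I(|W_{i,t}|<1/2)}{1+\sigma_iW_{i,t}}\in[0,2].$$

Under $P_\theta$ that mean is $\epsilon\sigma_i$. The divergence between signs with means $a$ and $a'$ is at most $(a-a')^2/(1-a'^2)$. The learner updates its state in the same way under both laws. Applying data processing and the chain rule to $(S_t,X_{t+1})$ in each slot gives

$$\operatorname{avg}_\sigma\mathrm{KL}\big(Q_\sigma(S_l)\,\|\,P_\theta(S_l)\big)\le\frac{2\epsilon^2}N\sum_{t<l}\sum_i\mathrm E_Q\big(\mathrm E_Q[\gamma_{i,t}\mid\sigma,S_t]-1\big)^2.\tag{9}$$

Let $\mathcal H$ consist of $\sigma$ and the cell indices of type $d$ up to time $t$. Because $G_t$ is a product over cells, the variables $\gamma_{i,t}$ are independent under $Q$ given $\mathcal H$. The denominator of $\gamma_{i,t}$ cancels the $i$th factor of $G_t$. So $\mathrm E_Q[\gamma_{i,t}\mid\mathcal H]=1-p_i$, where $p_i$ is the $P_0$-probability, given the indices, that walk $i$ has stopped. Note that $\mathrm E_Q[p_i^2]\le p$.

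By Jensen's and Pinsker's inequalities,

$$\begin{aligned}\mathrm E_Q\big(\mathrm E_Q[\gamma_{i,t}\mid\sigma,S_t]-1\big)^2&\le2\,\mathrm E_Q\big(\mathrm E_Q[\gamma_{i,t}\mid\mathcal H,S_t]-\mathrm E_Q[\gamma_{i,t}\mid\mathcal H]\big)^2+2p\\&\le4\,I_Q(\gamma_{i,t};S_t\mid\mathcal H)+2p.\end{aligned}$$

By conditional independence,

$$\sum_iI_Q(\gamma_{i,t};S_t\mid\mathcal H)\le I_Q(X^d;S_t\mid\mathcal H)\le I_Q(\sigma,X^d;S_t)=I_{d,t}.$$

So (9) is at most $\frac{8\epsilon^2}N\sum_{t<l}I_{d,t}+4l\epsilon^2p$.

*Step 4: averaging.* By the triangle inequality through $Q_\sigma$, the average of $h^2(P_\theta(S_l),P_0(S_l))$ over $\sigma$ is at most the sum of (8) and (9). Averaging over $d$ and using (7) gives

$$\frac BD\Big(1+\frac{8l\epsilon^2}N\Big)+4l\epsilon^2p.$$

Finally, $8l\epsilon^2/N\le2/\lambda\le1$ and $4\epsilon^2p\le10^{-6}/T$. ∎

The direction of the divergence in (9) matters. Under $P_\theta$, a learner that finds the relevant type may devote all its memory to it. Under $Q$ the data are noise, so (7) applies.

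*Lemma 7:* **Many blocks.** Suppose that

$$B\Big(1+\frac{8\lambda T\epsilon^2}N\Big)\le\frac D{1400}.\tag{10}$$

Then for every $t\le T$ and any functions $\ell_\theta$ with values in $[0,2]$,

$$\operatorname{avg}_\theta\mathrm E_\theta[\ell_\theta(S_t)]\ge\tfrac12\operatorname{avg}_\theta\mathrm E_0[\ell_\theta(S_t)]-\tfrac14.$$

*Proof:* Divide the first $t$ slots into at most $1+T/b$ blocks of length at most $b$. The states at the block boundaries form a Markov chain under both $P_0$ and $P_\theta$. Let $h_j^2$ be the squared Hellinger distance between their $j$th transition laws from the current state, and let $\eta_\theta:=\mathrm E_0\sum_jh_j^2$. By Lemma 6 and (10),

$$\operatorname{avg}_\theta\eta_\theta\le\frac1{700}+10^{-6}.$$

Write the likelihood ratio of the $j$th transition as $(1+\kappa_j)^2$ with $\kappa_j\ge-1$. Under $P_0$, given the earlier transitions, $\kappa_j$ has mean $-h_j^2$ and second moment at most $2h_j^2$. The inequalities of Markov and Chebyshev give

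$$P_0\Big(\sum_j\kappa_j^2>\tfrac1{16}\Big)\le32\eta_\theta,\quad P_0\Big(\sum_jh_j^2>\tfrac18\Big)\le8\eta_\theta,\quad P_0\Big(\sum_j(\kappa_j+h_j^2)<-\tfrac18\Big)\le128\eta_\theta.$$

Outside these events $|\kappa_j|\le\frac14$, so $\ln(1+\kappa_j)\ge\kappa_j-\kappa_j^2$. The likelihood ratio of the whole chain is then at least $e^{-5/8}>\frac12$. Hence

$$\mathrm E_\theta[\ell_\theta(S_t)]\ge\tfrac12\mathrm E_0[\ell_\theta(S_t)]-168\eta_\theta.$$

Averaging over $\theta$ finishes the proof. ∎

*Theorem 2:* For all $T$, $D$ and $B$, every $B$-bit learner has

$$R(T)=\Omega\big(TN_*^{-\alpha}/\ln T\big)$$

on some i.i.d. stream satisfying Definition 1. The stream has independent uniform contexts, its expected rewards depend on one type, and each observed reward determines the rewards of all actions.

*Proof:* Let $N:=\lceil10^5N_*\rceil$. Let $\epsilon$ be the largest reciprocal of an even integer that is at most $\min\{L,1\}(2N)^{-\alpha}/\lambda$. Then (5) holds and $\epsilon=\Omega(N_*^{-\alpha}/\ln T)$. By (6), it suffices to show that the average of $\mathrm E_\theta[\ell_\theta]$ is at least $1/4$ in every slot. There are two sufficient conditions.

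The first is (10). We have $\operatorname{avg}_\theta\ell_\theta(s)=1$ for every $s$, so Lemma 7 gives the required bound.

The second is

$$\min\{B,T\epsilon^2\}\le N/8.\tag{11}$$

To see this, fix $d$, draw $\sigma$ uniformly and run the learner under $P_\theta$. One observation has divergence at most $\epsilon^2$ from $P_0$, so $I(\sigma;S_t)\le\min\{B,T\epsilon^2\}$. Pinsker's inequality and independence of the $\sigma_i$ give

$$\sum_i\mathrm E\big(\mathrm E[\sigma_i\mid S_t]\big)^2\le2I(\sigma;S_t)\le N/4.$$

By (6) and Cauchy–Schwarz, the average of $\mathrm E_\theta[\ell_\theta]$ is at least $1/2$.

It remains to check that one of the two conditions holds. If $N_*=B$, then (11) holds. Otherwise (1) gives $N^{2\alpha+1}\ge10^5T/(1+D/B)$, and so

$$\lambda T\epsilon^2/N\le10^{-5}(1+D/B).$$

If $D\le2800B$, this implies (11). If $D>2800B$, the left side of (10) is at most $D/2800+16\cdot10^{-5}D\le D/1400$. ∎

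The quantity $TN_*^{-\alpha}$ is within a factor of two of the expression in the abstract, so Theorems 1 and 2 establish that expression. Solving (1) for $B$ gives the following consequence.

*Corollary 1:* Suppose that $D$ is at most polynomial in $T$. Up to polylogarithmic factors in both regret and memory, $D+T^{1/(2\alpha+1)}$ bits are necessary and sufficient for worst-case regret $T^{(\alpha+1)/(2\alpha+1)}$ under Definition 1.

For Lipschitz marginals, the minimax regret is

$$\min\{T,\ T^{2/3}(1+D/B)^{1/3}+T/B\}$$

up to logarithms. With $D=T^{1/3}$, for example, about $T^{1/3}$ bits give the optimal rate. Separate histograms of the required resolution would use about $T^{2/3}$ bits.

## VI. Conclusion

We determined, up to logarithmic factors, how stream length, dimension and memory limit a learner that must find the best type of context in an i.i.d. stream. For polynomially many types, the optimal dimension-free rate requires memory nearly linear in the dimension. That cost is added to the cost of one histogram and does not multiply it.

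The optimal dependence on the number of actions remains open. So do the trade-offs for unknown similarity parameters, for rules that read several types, and for cooperating learners that train one another as in [1].
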